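# The Number of Proximal Stepsizes Determines the Rate of Acceleration for Star-Convex Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have an $L$-Lipschitz gradient, let $g$ be accessed through its proximal mapping, and suppose that $f+g$ is star-convex. Both terms may be nonconvex. For randomized methods that use $K$ proximal stepsizes, each a fixed multiple of $1/L$, we show that the optimal dimension-free error after $N$ oracle calls is $N^{-(2-2^{1-K})}$, up to logarithmic factors. Thus one stepsize cannot polynomially improve on the proximal gradient method, and two give at best $N^{-3/2}$. No fixed compact range of positive stepsizes gives $N^{-2+o(1)}$, whereas $O(\log\log N)$ stepsizes do. The lower bound allows exact function values. The matching algorithm uses none.

The problem studied here is
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$
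where $f$ is smooth, $g$ may be nonsmooth, and neither needs to be convex.

Li and Lin [1] designed accelerated proximal gradient (APG) methods for (1) with two stepsizes, $\alpha_x$ and $\alpha_y$. Their monotone method has only critical accumulation points when $F$ is coercive, and has error $O(1/N^2)$ when $f$ and $g$ are convex. Their nonconvex rates, however, are those of the plain proximal gradient (PG) method. This leaves the question of whether acceleration is possible when both terms are nonconvex.

Star-convexity [2] is a natural test case. If $g=0$, the rate $1/N^2$ is attained up to logarithms by a line search [3], and without logarithms by randomization [4]. Martínez-Rubio [5] added compact convex constraints. Hermant et al. [6] treated convex $g$ under a restriction on the negative curvature of $f$. We show that for general $g$ the answer depends on how many different stepsizes are passed to the proximal mapping:

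| Number of stepsizes | 1 | 2 | 3 | $K$ | about $\log_2\log_2N$ |
|---|---|---|---|---|---|
| Optimal error, up to logarithms | $N^{-1}$ | $N^{-3/2}$ | $N^{-7/4}$ | $N^{-(2-2^{1-K})}$ | $N^{-2}$ |

For fixed $K$, the stepsizes do not depend on $N$. All bounds are worst-case over dimensions and over $g$.

## 1 Preliminaries

### 1.1 Basic Assumptions

**Definition 1** [2] $F$ is star-convex about a minimizer $x^*$, with value $F^*$, if
$$F(x+h(x^*-x))\le(1-h)F(x)+hF^*\qquad(x\in\operatorname{dom}F,\ 0\le h\le1).$$

Let $\mathcal P(L,R)$ be the class of problems (1), in any dimension, in which $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous (lsc), and $F$ is star-convex about some $x^*$ with $\|x_0-x^*\|\le R$. Here $x_0$ is the starting point. We write
$$\beta=2^{1-K}.$$
In all proofs we scale so that $L=1$.

### 1.2 Proximal Mapping

An oracle call at $(y,\alpha)$ returns $f(y)$, $\nabla f(y)$, $g(y)$ and a point
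$$\operatorname{prox}_{\alpha g}(y)\in\operatorname*{argmin}_z\ g(z)+\frac1{2\alpha}\|z-y\|^2 .$$
As in [1], this point is a global minimizer. It is chosen by a measurable selection that is part of the instance.

A *method* is any rule, possibly randomized, that chooses calls adaptively and then outputs a point. It *uses stepsizes in* $\mathcal A\subset(0,\infty)$ if $\alpha L\in\mathcal A$ in every call.

### 1.3 Star-Convex Functions

**Proposition 1**

1. Let $F$ be star-convex and $q$ differentiable. If $z$ minimizes $F+q$, then $F(z)-F^*\le\langle-\nabla q(z),z-x^*\rangle$.
2. Let $F\ge0$ be finite and lsc, with $F(x^*)=0$. Suppose that each $x$ satisfies $F(x+h(x^*-x))\le(1-h)F(x)$ for all small $h>0$. Then $F$ is star-convex.

**Proof** For the first claim, compare $z$ with $z+h(x^*-z)$ and let $h\downarrow0$. For the second, let $h_0$ be the supremum of the $h\le1$ such that the inequality holds on $[0,h]$. It holds at $h_0$ by lower semicontinuity. If $h_0<1$, the hypothesis at $x+h_0(x^*-x)$ extends it further. ∎

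## 2 APG with $K$ Stepsizes

Put $D_y(z)=f(y)+\langle\nabla f(y),z-y\rangle+\|z-y\|^2-f(z)$. Then
$$\tfrac12\|z-y\|^2\le D_y(z)\le\tfrac32\|z-y\|^2,\qquad\|\nabla D_y(z)\|\le3\|z-y\|.\tag{2}$$
Given *anchors* $y_1,\dots,y_K$, let $v_0=0$ and define, for $1\le j\le K$,
$$z_j=\operatorname{prox}_{\alpha_jg}\Big(\alpha_j\Big(4\sum_{i<j}y_i+2y_j-\nabla f(y_j)\Big)\Big),\qquad\alpha_j=\frac1{4j-2},\tag{3}$$
$$v_j=4\sum_{i<j}(y_i-z_j)-\nabla D_{y_j}(z_j).\tag{4}$$
The point $z_j$ minimizes $F+2\sum_{i<j}\|\cdot-y_i\|^2+D_{y_j}$. Hence Proposition 1 gives
$$F(z_j)-F^*\le\langle v_j,z_j-x^*\rangle.\tag{5}$$

The *anchor process* with start $x$ and velocity $d$ is defined as follows. All anchors start at $x$ and move with velocity $d$. Each level $j=2,\dots,K$ has an independent Poisson clock of rate $\nu_j$. When clock $j$ rings, $z_j$ is computed and $y_j,\dots,y_K$ are all moved to $z_j$.

**Algorithm 1** APG with $K$ stepsizes

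> Set $m_1=1$, $m_j=N^{2^{j-1-K}}$ for $2\le j\le K+1$, and $k_0=\lceil1536K^3N^\beta\rceil$.
>
> **for** $k=0,\dots,N-1$ **do**
>
> If $k<k_0$, set $x_{k+1}=u_{k+1}=z_1$, computed with $y_1=x_k$. Otherwise:
>
> 1. Set $\nu_j=km_{j+1}/(3N^\beta)$ for $1\le j\le K$, and $d_k=u_k-x_k$.
> 2. Independently draw an exponential time $S$ of rate $\nu_1$, and $J\in\{1,\dots,K\}$ with $\Pr(J\ge j)=1/m_j$.
> 3. Run the anchor process from $x_k$ with velocity $d_k$ until time $S$. From the final anchors, compute $z_j,v_j$ for $j\le J$.
> 4. Set $V=\sum_{j\le J}m_j(v_j-v_{j-1})$, $\ x_{k+1}=z_1$ and $u_{k+1}=u_k-(k/k_0)V$.
>
> **end for**

Note that $\nu_1=k/3$, $\nu_j=m_j\nu_{j-1}$ for $j\ge2$, and $\nu_K=\nu_1N^{1-\beta}$.

**Theorem 1** Let $K\ge1$ and $N\ge2$. On $\mathcal P(L,R)$, Algorithm 1 uses only the stepsizes $1/((4j-2)L)$, $j\le K$, and no function values. It can be run with at most $5KN$ calls in expectation, and for an absolute constant $C$,
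$$\mathbb E F(x_N)-F^*\le\frac{CK^3LR^2}{N^{2-\beta}}.$$

Exponential extrapolation times come from the continuized methods of [7, 4]. The accumulating quadratic terms resemble the recursive regularization of [8]. The vector $V$ is a randomized multilevel estimator in the sense of [9]; such estimators were applied to proximal points in [10].

**Proof**

*Cost.* Levels above $J$ do not affect $y_1,\dots,y_J$. A ring of level $j$ is also erased by any later ring of a lower level. So for $2\le j\le J$ we simulate only the rings of level $j$ after the last ring of a lower level. Their expected number is at most $\nu_j/\nu_{j-1}=m_j$. An iteration therefore costs at most $\sum_j(2m_j+3)/m_j\le5K$ calls in expectation.

*The first $k_0$ iterations.* These are PG steps, and $F(x_k)$ is nonincreasing along them. Since $D$ is the Bregman distance of $\|\cdot\|^2-f$, inequality (5) and the three-point identity give
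$$F(x_{k+1})-F^*\le D_{x_k}(x^*)-D_{x_{k+1}}(x^*).$$
Thus, for $1\le k\le k_0$,
$$F(x_k)-F^*\le\frac{3R^2}{2k},\qquad\|x_k-x^*\|^2\le3R^2.\tag{6}$$
This proves the theorem if $N\le k_0$.

*An energy identity.* Fix $k\ge k_0$, condition on the past, and write $x,u,d$ for $x_k,u_k,d_k$. Along the full anchor process, let $z$ be the point computed at the last ring, with $z=x$ initially. Define
$$\mathcal E=F(z)+2\sum_{i\le K}\|z-y_i\|^2,\qquad w=4\sum_{i\le K}(y_i-z),\qquad e_j=\|z-y_j\|+\|z_j-y_j\|.$$
Between rings, $\mathcal E$ has derivative $\langle w,d\rangle$. Let $\Delta_j$ be the decrease of $\mathcal E$ that a ring of level $j$ would cause, including $j=1$. Comparing $z_j$ with $z$ in the problem that $z_j$ solves, and using (2), gives
$$\Delta_j\ge\tfrac12\|z-y_j\|^2+\tfrac12\|z_j-y_j\|^2\ge e_j^2/4.$$
Since $\|w\|^2\le8K(\mathcal E-F^*)$, the energy grows at most quadratically in time. All expectations below are therefore finite.

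The compensation formula for Poisson processes gives
$$\mathbb E\,\mathcal E(S)-F(x)=\mathbb E\int_0^S\Big(\langle w,d\rangle-\sum_{j\ge2}\nu_j\Delta_j\Big)dt.$$
Because $S$ is an independent exponential time, the right side is $1/\nu_1$ times the expected integrand at time $S$. From now on all quantities are evaluated at time $S$. As $F(x_{k+1})=\mathcal E-\Delta_1$, we obtain
$$\nu_1\big(\mathbb EF(x_{k+1})-F(x)\big)\le\mathbb E\langle w,d\rangle-\tfrac14\mathbb E\mathcal D,\qquad\mathcal D=\sum_{j\le K}\nu_je_j^2.\tag{7}$$

*One iteration.* Put $e_0=0$ and $e=\sum_je_j$, so that $e^2\le K\mathcal D/\nu_1$. From (2) and (4),
$$\|v_K-w\|\le4Ke_K,\qquad\|v_K\|\le4Ke,\qquad\|v_j-v_{j-1}\|\le4K(e_j+e_{j-1}).\tag{8}$$
We have $F(x_{k+1})\le F(z_K)+\frac32\|z_K-y_1\|^2$, where $\|z_K-y_1\|\le e$ and $y_1=u-(1-S)d$. So (5) yields
$$F(x_{k+1})-F^*\le\langle v_K,u-x^*\rangle-(1-S)\langle v_K,d\rangle+6Ke^2.\tag{9}$$

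Add (7) to the expectation of (9). By Young's inequality and $\nu_1\ge96K^2$, the error terms satisfy
$$\langle w-v_K,d\rangle\le\frac{\mathcal D}{32}+\frac{128K^2\|d\|^2}{\nu_K},\qquad S\langle v_K,d\rangle\le\frac{\mathcal D}{32}+\frac{128K^3S^2\|d\|^2}{\nu_1},\qquad6Ke^2\le\frac{\mathcal D}{16}.$$
Since $\mathbb ES^2=2/\nu_1^2$, it follows that
$$\begin{aligned}&(\nu_1+1)\big(\mathbb EF(x_{k+1})-F^*\big)-\nu_1\big(F(x)-F^*\big)\\&\qquad\le\langle\mathbb Ev_K,u-x^*\rangle-\frac{\mathbb E\mathcal D}8+\Big(\frac{128K^2}{\nu_K}+\frac{256K^3}{\nu_1^3}\Big)\|d\|^2.\end{aligned}\tag{10}$$
By construction $\mathbb EV=\mathbb Ev_K$. By (8),
$$\mathbb E\|V\|^2\le K\sum_jm_j\mathbb E\|v_j-v_{j-1}\|^2\le64K^3\sum_jm_{j+1}\mathbb Ee_j^2=\frac{64K^3N^\beta}{\nu_1}\mathbb E\mathcal D.\tag{11}$$

*Summation.* Now take full expectations, and write $\mathcal D_k$ for $\mathcal D$ in iteration $k$. Let
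$$X_k=\mathbb E\|x_k-x^*\|^2,\qquad Y_k=\mathbb E\|u_k-x^*\|^2,\qquad\Phi_k=\frac{k^2}{3k_0}\big(\mathbb EF(x_k)-F^*\big)+\frac{Y_k}2 .$$
Multiply (10) by $k/k_0$, which lies in $[1,\nu_1/(512K^3N^\beta)]$. Expanding $Y_{k+1}$ and using (11) and $k(k+3)\ge(k+1)^2$, we get
$$\Phi_{k+1}+\frac{\mathbb E\mathcal D_k}{16}\le\Phi_k+\varepsilon_k\mathbb E\|d_k\|^2,\qquad\varepsilon_k=\frac1{4N}+\frac9{2k^2}.\tag{12}$$

It remains to bound $d_k$. We have $x_{k+1}-x^*=(1-S)(x_k-x^*)+S(u_k-x^*)+(z_1-y_1)$. Minkowski's inequality gives
$$\sqrt{X_{k+1}}\le\Big(1-\frac1{2\nu_1}\Big)\sqrt{X_k}+\frac{\sqrt{2Y_k}}{\nu_1}+\sqrt{\mathbb E\mathcal D_k/\nu_1}.$$
By convexity of the square, $X_{k+1}\le\max(X_k,16Y_k)+4\mathbb E\mathcal D_k$.

Put $\Psi_k=2R^2+\sum_{k_0\le i<k}\varepsilon_i\mathbb E\|d_i\|^2$. By (6) and (12),
$$\Phi_k+\frac1{16}\sum_{k_0\le i<k}\mathbb E\mathcal D_i\le\Psi_k.$$
Hence $Y_k\le2\Psi_k$, $X_k\le96\Psi_k$ and $\Psi_{k+1}\le(1+200\varepsilon_k)\Psi_k$. Since $\sum_{k_0\le k<N}\varepsilon_k\le1$, we conclude that $\Phi_N=O(R^2)$. ∎

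**Difference with the methods in [3, 4, 5].** These methods search or average along a line, using the derivative of $F$ or of its Moreau envelope. Here the envelope of $F$ is not available, because its subproblem is nonconvex. The nested anchors replace it: identity (7) relates genuine subgradients of $F$ to changes in its value. Each further level requires a new stepsize.

## 3 Lower Bound

**Theorem 2** There is an absolute constant $\delta>0$ with the following property. Let $\mathcal A$ be such that $\{1/a:a\in\mathcal A\}$ is covered by $K$ compact subintervals of $(0,\infty)$, each of length at most $\delta/2$. Let $N$ be sufficiently large, depending on these intervals. For every method that makes at most $N$ calls with stepsizes in $\mathcal A$, there is an instance in $\mathcal P(L,R)$, with $F$ finite and coercive, on which the output $\hat x$ satisfies
$$F(\hat x)-F^*\ge\frac{LR^2}{N^{2-\beta}(\log N)^{6K+12}}$$
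with probability at least $0.9$.

**Corollary 1** Consider errors guaranteed on $\mathcal P(L,R)$ with probability $2/3$ within $N$ calls.

1. For fixed $K$, the optimal error with $K$ stepsizes, each a fixed multiple of $1/L$, is $LR^2N^{-(2-2^{1-K})}$ up to logarithmic factors.
2. With such stepsizes, the fixed-stepsize monotone and nonmonotone APG of [1] have worst-case error at least of order $LR^2N^{-3/2}$, up to logarithmic factors. If $\alpha_x=\alpha_y$, the order is at least $LR^2/N$, up to logarithmic factors.
3. For each compact $\mathcal A\subset(0,\infty)$ there is $\epsilon>0$ such that no method with stepsizes in $\mathcal A$ has error $O(LR^2N^{-2+\epsilon})$.
4. With $K=\lceil\log_2\log_2N\rceil+1$ stepsizes, the error $O(LR^2(\log\log N)^5/N^2)$ is attainable.

**Proof** The lower bounds follow from Theorem 2. For the upper bounds, run Algorithm 1 with horizon $\lfloor N/(50K)\rfloor$, and apply Markov's inequality to its cost and its error. In item 4, $N^\beta\le2$. ∎

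The idea of the construction is as follows. The function $F$ consists of short descending ledges. The end of a ledge would reveal a new direction towards $x^*$, but $f$ has a dip there, so $g=F-f$ has a bump. The proximal mapping avoids the bump by activating an auxiliary coordinate that shifts the ledges. One such device works for one interval of stepsizes, and we nest $K$ of them.

### 3.1 The Construction

Let $l_1\le\dots\le l_K$ be the left endpoints of the intervals. Put $\theta=\min(l_1,\delta/2)$ and $\kappa_k=l_k-\theta\ge0$. For every allowed $\lambda=1/\alpha$ there is $k^*$ with
$$\lambda-\kappa_{k^*}\le\delta,\qquad\lambda-\kappa_k\ge\theta\quad(k\le k^*).\tag{13}$$
Let $M=2^\ell$ satisfy $N<M\le2N$. The symbols $O$ and $o$ refer to $\ell\to\infty$, with constants depending only on the intervals.

**Parameters.** Put
$$\Pi=\ell^{K+1},\qquad\gamma=\ell^{-K-4},\qquad a_0=\ell^{-2}.$$
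The integers $v=1,\dots,M$ are called *nodes*. Let $n_v$ be the largest power of two dividing $v$. For $v<M$, the *parent* of $v$ is $p=v+n_v\le M$. It satisfies $n_p\ge2n_v$.

The following parameters depend on $v$, which we often suppress:
$$m_1=\ell^2n_v,\qquad m_k=\ell^2\big\lceil n_v^{2^{k-1-K}}\big\rceil\quad(2\le k\le K),\qquad Q_k=\lfloor n_v/m_k\rfloor,$$
$$\Gamma_k=a_{k-1}/\ell^2,\qquad a_k=\Gamma_k/m_k,\qquad\sigma_k=\sqrt{\Gamma_k}/\ell,\qquad U_k=\ell\sqrt{\Gamma_k},$$
$$r_v=\ell^{K+4}/\sqrt{a_K},\qquad\tau_v=\ell\Pi/r_v^2.$$

Two more constants are chosen last. First $\iota'>0$ is taken small relative to all the parameters above. Then $\iota>0$ is taken small relative to these and to $\iota'$. A quantity is *negligible* if it tends to zero with $\iota$ when everything else is fixed.

**Coordinates.** A point $z$ has the coordinates in the table. We write $s_v=x_v/r_v$.

| Coordinate | Range of indices | Release time | Value at $z^*$ |
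|---|---|---|---|
| $x_v$ | $v\le M$ | $v$ | $4r_v$ |
| $c_{v,k,i}$ | $v<M,\ k\le K,\ 1\le i\le2M$ | $v+\lceil i/2\rceil$ | $0$ |
| $u_{v,k,j}$ | $v<M,\ k\le K,\ 1\le j\le Q_k$ | $v+jm_k$ | $2\Pi/\sigma_k$ |

Let $I_t$ be the set of coordinates with release time at most $t$.

Since $1/a_k=O(\ell^{4k+2}n_v^{1-\beta+2^{k-K}})$ and $Q_1=0$, node $v$ contributes $O(\ell^{6K+10}n_v^{2-\beta})$ to $\|z^*\|^2$. At most $M/2^i$ nodes have $n_v=2^i$. Hence
$$R_0^2:=\|z^*\|^2=O(\ell^{6K+11}M^{2-\beta}).\tag{14}$$

**Phases.** Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a block $c=c_{v,k}$, define its *masses* $\mu_i$ and *phase* $\phi$ by
$$\mu_i=\frac{(c_i-\iota)_+^2}{a_k},\qquad T_i=\sum_{j\ge i}\mu_j,\qquad\phi(c)=\frac12\sum_{i\text{ even}}\big(\omega(T_i)-\omega(T_{i+1})\big).$$
Smooth functions of tail sums were used to detect the last active coordinate in [13].

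**Lemma 1**

1. For an absolute constant $C$, we have $\|\nabla\phi\|\le C/\sqrt{a_k}$ and $|\langle\nabla\phi(c),c\rangle|\le C$, and $\nabla\phi$ is $(C/a_k)$-Lipschitz.
2. Let $0\le j<M$ and $T=T_{2j+1}$. The masses with indices above $2j$ can be replaced by masses of total $\min(T,1)$ on the pair $\{2j+1,2j+2\}$, without changing $\phi$.
3. If they are replaced by a single unit mass at $2j+1$ or at $2j+2$, then $\phi$ becomes $0$ or $1/2$, respectively.

**Proof** We have $\phi=\frac12\sum_{i\ge2}(-1)^i\omega(T_i)$. Its first and second partial derivatives in the masses are alternating sums of $\omega'$ or $\omega''$ along a monotone sequence. They are bounded in terms of the total variations of $\omega'$ and $\omega''$. They vanish unless every index $j$ of differentiation has $T_j<1$, and these indices have total mass below one.

Item 1 now follows from the chain rule and the Cauchy–Schwarz inequality, using $\mu_j'=2\sqrt{\mu_j/a_k}$ and $|\mu_j''|\le2/a_k$. Note that $c_j\mu_j'$ equals $2\mu_j$ up to a negligible term on these indices.

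In item 2, the terms of $\phi$ with $i\le2j$ do not change. The remaining terms sum to a number in $[0,\omega(T)/2]$. After the replacement they sum to $\omega(\mu_{2j+2})/2$, which can take any value in that interval. Item 3 is immediate. ∎

**The smooth term.** Write $|t|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. Fix a smooth 1-periodic $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|t|_{\mathbb Z}\le1/8$ and $0$ for $|t|_{\mathbb Z}\ge1/4$. Put
$$\vartheta_k=\frac{\ell^ks_v}{a_k}+\phi(c_{v,k}),\qquad f(z)=-8\delta\sum_{v<M}\sum_{k\le K}a_k\,\omega(2s_v/\gamma-1)\,\chi(\vartheta_k).\tag{15}$$

The derivatives of $\vartheta_k$ and $2s_v/\gamma$ with respect to $x_v$ are at most $\ell^{-4}a_k^{-1/2}$. By Lemma 1, the second derivative of term $(v,k)$ in a direction $h$ is therefore bounded in absolute value by
$$C'\delta\big(\|h_{c_{v,k}}\|+\ell^{-4}|h_{x_v}|\big)^2,$$
with $C'$ absolute. When $\ell^8\ge K$, these bounds sum to at most $2C'\delta\|h\|^2$. We fix $\delta=1/(4C')$. Then $\nabla f$ is $\frac12$-Lipschitz. Also $f\le0$, and both $f$ and $\nabla f$ are bounded.

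**The objective.** Let $\psi$ be the continuous odd 1-periodic function with slope $7$ where $|t|_{\mathbb Z}<1/16$ and slope $-1$ elsewhere. Put
$$\tilde\psi(t)=\psi(t)+32|t|_{\mathbb Z}-3,\qquad[t]_b=\min(\max(t,-\iota),b).$$
Thus $|\psi|\le1/2$ and $\tilde\psi\ge-7/2$.

Take a node $v<M$ and an integer vector $q$ with $0\le q_k\le Q_k$. Using the masses of $c_{v,k}$, define
$$G_k=\min\Big(4m_k,\sum_{i>2q_km_k}\min(\mu_i,1)\Big),\qquad E_{K+1}=-\Pi[s_p]_{\tau_p},$$
$$B_k=\begin{cases}-\sigma_k[u_{v,k,q_k+1}]_{U_k},&q_k<Q_k,\\E_{K+1},&q_k=Q_k.\end{cases}$$
For $k=K,\dots,1$, define
$$E_k=-\frac{\kappa_ka_k}2G_k+\min\begin{cases}\delta a_k\psi(\vartheta_k)&\text{(option 1)},\\\delta a_k\tilde\psi(\vartheta_k)+E_{k+1}&\text{(option 2)},\\\frac\theta4a_k(4m_k-G_k)-\ell a_k+B_k&\text{(option 3)}.\end{cases}\tag{16}$$
Further, let
$$W_v=\tfrac14\min\Big(1,\big(\max_{w\ge v}s_w-1\big)_+\Big),\qquad A=\iota'\sum_{v,k,i}2^i\,\mathbf 1\{c_{v,k,i}>\iota\}.$$

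We use three kinds of *pieces*, each equal to $+\infty$ outside its stated domain.

- For $v<M$, on the domain where $s_v\ge\gamma$ and $u_{v,k,j}\ge U_k$ for all $k$ and $j\le q_k$:
$$H_{v,q}=\tfrac32+W_v+A-(1+\log_2n_v)a_0-\ell\sum_kq_k\Gamma_k-\Pi\min\big((s_p-\tau_p)_+,\gamma\big)+E_1.$$
We call the term before $E_1$ the *ramp*.
- For $v\le M$, on the domain $s_{v-1}\ge1$, with no condition if $v=1$:
$$H'_v=\tfrac32+W_v+A-\Pi[s_v]_\gamma.$$
- On the domain $s_M\ge\gamma$: $\quad H_M=(1-s_M)_+$.

Finally, set
$$P=\Pi\sum_v(-\iota-s_v)_++\Pi\sum_{v,k,j}(-\iota-u_{v,k,j})_+,\qquad F=P+\min\{\text{all pieces}\},\qquad g=F-f.$$

We record the sizes of these terms. Since $r_p\ge r_v$, we have $|E_{K+1}|\le\Pi\tau_p\le a_K/\ell^5$. Backward induction in (16) gives
$$|E_k|=O(\Gamma_k),\qquad|E_{k+1}|=O(a_k/\ell^2)\qquad(1\le k\le K).\tag{17}$$
Also $\ell\sum_kq_k\Gamma_k\le K\ell n_va_1=o(a_0)$ and $\Pi\gamma=o(a_0)$. So, on their domains,
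$$H_{v,q}=\tfrac32+W_v-(1+\log_2n_v+o(1))a_0,\qquad H'_v=\tfrac32+W_v+o(a_0).\tag{18}$$
These values lie in $(1,2)$. It follows that $F$ and $g$ are finite, nonnegative and lsc, and that
$$F(z^*)=0,\qquad F\le2+P,\qquad F\ge1\ \text{ if }s_M<\gamma.\tag{19}$$

### 3.2 Star-Convexity

A piece is *active* at $z$ if it attains the minimum. For an active $H_{v,q}$, start at level 1 of (16) and follow minimizing options. Stop on taking option 1 or 3, or on reaching $E_{K+1}$. The expression obtained by fixing these choices is the *branch*. For $H'_v$, the branch is the piece itself.

The branch plus $P$ bounds $F$ from above on the domain of the piece, with equality at $z$.

**Lemma 2** Let $s_M<\gamma$, and consider an active piece with node $v$.

1. $s_w<2$ for all $w\ge v$.
2. If the piece is $H'_v$, then $s_v<\gamma$.
3. If it is $H_{v,q}$, then $s_p<\gamma$, and $u_{v,k,q_k+1}<U_k$ whenever $q_k<Q_k$.
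4. If option 1 is minimal at level $k$, then $|\vartheta_k|_{\mathbb Z}>1/16$. If option 2 is minimal, then $|\vartheta_k|_{\mathbb Z}<1/8$ and $G_k<4m_k-1$.

**Proof** If item 1 fails, then $W_v=1/4$. Let $w<M$ be the last node with $s_w\ge1$. Then $W_{w+1}=0$, so $H'_{w+1}$ is smaller by (18).

If item 2 fails, then $v<M$ and $H_{v,0}$ is smaller.

In item 3, if $s_p\ge\gamma$, then $p<M$. The piece $H_{p,0}$ is then smaller, because $W_p\le W_v$ and $n_p\ge2n_v$. If $u_{v,k,q_k+1}\ge U_k$, increasing $q_k$ by one lowers the value by at least $\ell\Gamma_k-O(\Gamma_k)>0$.

The claims about $\vartheta_k$ follow from (17) and $\tilde\psi-\psi=32|\cdot|_{\mathbb Z}-3$. If $G_k\ge4m_k-1$, option 3 is at most $-\ell a_k+O(a_k)$, while option 2 is at least $-O(a_k)$. ∎

**Lemma 3** $F$ is star-convex about $z^*$.

**Proof** We verify the hypothesis of Proposition 1.2 at an arbitrary $z$. If $s_M\ge\gamma$, then $F=H_M+P$ on the segment from $z$ to $z^*$, and this function is convex.

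Let $s_M<\gamma$, and move along $z+h(z^*-z)$. The domain of the active piece is preserved and $A$ does not increase. We estimate the right derivatives at $h=0$ of the other terms of the branch.

- The derivative of $W_v$ is at most $1$.
- The derivative of $G_k$ is $O(m_k)$. Indeed, it vanishes when the sum in $G_k$ exceeds $4m_k$. Otherwise each mass $\mu_i\le1$ decreases at rate $2\mu_i$, up to a negligible term. So the terms containing $G_k$ contribute $O(\Gamma_k)=o(1)$.
- By Lemma 1, the derivative of $\vartheta_k$ is $\ell^k(4-s_v)/a_k+O(1)$, where $2\le4-s_v\le4$. Hence option 2 at level $k$ contributes $O(\ell^k)$, apart from $E_{k+1}$. By Lemma 2.4, option 1 contributes at most $-\delta\ell^k$.
- The ramp, $B_k$, $E_{K+1}$ and $-\Pi[s_v]_\gamma$ do not increase.

In particular, the branch has derivative at most $O(\ell^K)$. If $P(z)>0$, then $P$ has derivative at most $-P(z)-\Pi$. The total is then at most $-P(z)-3$.

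If $P(z)=0$, then $P$ stays zero and the lower truncations in $[\cdot]_b$ have no effect. By Lemma 2, one of the following cases occurs.

- The piece is $H'_v$, and $-\Pi[s_v]_\gamma$ contributes at most $-3\Pi$.
- The branch ends in option 1 at level $k$, and the total is at most $-\delta\ell^k+O(\ell^{k-1})$.
- It ends in option 3 with $q_k<Q_k$, and $B_k$ contributes at most $-2\Pi+\Gamma_k$.
- It contains $E_{K+1}$. This term contributes at most $-3\Pi$ if $s_p<\tau_p$, and the ramp does so otherwise.

In each case the total is at most $-3$ for large $\ell$. Since $F\le2+P$, the required inequality holds for small $h$. ∎

### 3.3 What One Call Reveals

**Lemma 4** Let $0\le t<M$, and let $|y_i|\le\iota$ for every coordinate $i\notin I_t$. Then $\nabla f(y)$ is supported in $I_t$. Moreover, if $\lambda$ satisfies (13), every minimizer $z$ of
$$F(z)-f(z)+\frac\lambda2\|z-y\|^2\tag{20}$$
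has $z_i=y_i$ for all $i\notin I_{t+1}$.

**Proof** The terms of (15) with $v>t$ vanish near $y$, and a mass has zero derivative where $c_i\le\iota$. This proves the first claim.

To *reset* a coordinate of $z$ means to replace it by the corresponding coordinate of $y$. Resetting coordinates outside $I_t$ never increases $P$ or $A$. In a block $c_{w,k}$ with $w\le t$, the *unreleased* indices are those above $2(t-w)$. The first two of them form the *fresh pair*.

*Step 1: the active node.* Reset all $x_w$ with $w>t$. This does not increase $-f$, and it increases $F$ by at most $2$. By minimality, these coordinates satisfy $|x_w|=O(1)$. Since $\gamma r_w\ge\ell^3$, we get
$$s_w<\gamma/2\qquad(w>t).\tag{21}$$
So an active piece is $H'_v$ with $v\le t+1$, or $H_{v,q}$ with $v\le t$. Fix one, together with its branch. Steps 2, 3 and 5 concern only the second case.

*Step 2: $v+q_km_k\le t$ for all $k$.* Otherwise, the last $b\ge1$ of the coordinates $u_{v,k,1},\dots,u_{v,k,q_k}$ lie outside $I_t$. Reset them and reduce $q_k$ by $b$. The quadratic term decreases by at least $b\theta\ell^2\Gamma_k/4$. The piece increases by at most $b\ell\Gamma_k+O(\Gamma_k)$. This contradicts minimality.

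Consequently, every unreleased index of $c_{v,k}$ is counted in $G_k$.

*Step 3: the branch stops at a level $k\le k^*$.* Suppose that it takes option 2 at all levels up to $k=k^*$. By Lemma 2, $\chi(\vartheta_k)=1$ and $G_k<4m_k-1$.

Let $T$ be the unreleased mass of $c_{v,k}$. Put unit mass on one member of the fresh pair, and reset the other unreleased coordinates of this block. By Lemma 1.3, the member can be chosen so that $\chi(\vartheta_k)$ becomes zero. Use option 1 at level $k$. The effects on (20) are as follows.

- The term $-f$ decreases by $8\delta a_k$.
- The quadratic term changes by at most $\frac\lambda2a_k(1-T)$, up to a negligible term. Here we use that the old unreleased coordinates satisfy $\sum_i(c_i-y_i)^2\ge a_kT$.
- $G_k$ changes by at least $1-T$, because its cap is not reached.
- The change of option costs at most $4\delta a_k+o(a_k)$, and the increase of $A$ is at most $o(a_k)$.

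By (13), the total change is at most
$$\Big(\frac{\lambda-\kappa_k}2(1-T)-4\delta+o(1)\Big)a_k<0,$$
a contradiction. Thus $G_k$ occurs in the branch only if $\lambda-\kappa_k\ge\theta$.

*Step 4: the coordinates $c$.* For $w>t$, by (21), the block $c_{w,k}$ affects the branch and $f$ only through $A$. It therefore agrees with $y$.

Let $w\le t$, and suppose that a coordinate of $c_{w,k}$ beyond the fresh pair exceeds $\iota$. Apply Lemma 1.2 to the unreleased mass $T$, resetting the unreleased coordinates that receive no mass. Put $T'=\min(T,1)$. Then:

- The phase, and hence $f$, is unchanged.
- The quadratic term decreases by at least $\frac\lambda2a_k(T-T')$, up to a negligible term.
- If $G_k$ for this block occurs in the branch, it decreases by at most $T-T'$. This costs at most $(\frac{\kappa_k}2+\frac\theta4)a_k(T-T')\le\frac\lambda2a_k(T-T')$.
- $A$ decreases by at least $2\iota'$.

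So (20) strictly decreases, which is impossible. Hence all coordinates beyond the fresh pair are at most $\iota$. In that range only the quadratic term depends on them, so they agree with $y$.

*Step 5: if the branch ends in option 3 at level $k$, then $v+(q_k+1)m_k\le t+1$.* Otherwise Step 4 gives $G_k\le2m_k$. Option 3 is then at least $\theta\Gamma_k/2-\ell a_k+B_k$, and $\ell a_k=o(\Gamma_k)$.

If $q_k=Q_k$, then $|B_k|=o(a_k)$, so option 1 is smaller. If $q_k<Q_k$, reset $u=u_{v,k,q_k+1}$ to its value $y_u$ and use option 1. Up to a negligible term, (20) changes by at most
$$-\frac{\theta\Gamma_k}2+o(\Gamma_k)+\sigma_k|u-y_u|-\frac\lambda2(u-y_u)^2\le-\frac{\theta\Gamma_k}2+o(\Gamma_k)+\frac{\sigma_k^2}{2\lambda}<0.$$
Both cases are impossible.

Since $(Q_k+1)m_k>n_v$, it follows that the variable in $B_k$ belongs to $I_{t+1}$ whenever $B_k$ occurs in the branch.

*Step 6: the remaining coordinates.* The coordinates $u$ outside $I_{t+1}$ affect neither $f$, nor the branch, nor its domain. They therefore agree with $y$.

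By (21) and Steps 3 and 5, the same reasoning applies to each $x_w$ with $w>t+1$, unless $w=p$ and the ramp is nonzero. In that case $x_p>\tau_pr_p=\ell\Pi/r_p$. Resetting $x_p$ costs at most $\Pi x_p/r_p$ and saves at least $\lambda x_p^2/8$. The saving is larger for large $\ell$, so this case cannot occur. ∎

### 3.4 Proof of Theorem 2

We hide the coordinates by a random rotation, following [11, 12]. A cutoff makes distant queries uninformative.

*Embedding.* Let $\mathsf U$ be a matrix with $n$ rows and orthonormal columns $b_i$, one for each coordinate. Choose $C_0$ with $g(z)\le C_0(1+\|z\|)/2$ for all $z$. For a large $\rho$, independent of $n$, define
$$f_{\mathsf U}(y)=\omega(2-\|y\|/\rho)f(\mathsf U^\top y)+\tfrac18(\|y\|-R_0)_+^2,$$
$$g_{\mathsf U}(y)=\min\big\{g(\mathsf U^\top y),\ C_0(\rho-\|y\|)_+\big\}.\tag{22}$$
For large $\rho$, the gradient of $f_{\mathsf U}$ is 1-Lipschitz. The sum $F_{\mathsf U}=f_{\mathsf U}+g_{\mathsf U}$ is finite, lsc and coercive.

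If $\|y\|\le\rho/2$, the first entry of (22) is minimal, so $F_{\mathsf U}(y)\ge F(\mathsf U^\top y)$. If $\|y\|>\rho/2$, the quadratic term gives $F_{\mathsf U}(y)\ge1$. Thus $x^*=\mathsf Uz^*$ is a minimizer, with value zero.

We check the hypothesis of Proposition 1.2. If $\|y\|<\rho$ and the first entry of (22) is minimal, it follows from Lemma 3 and the convexity of the quadratic term.

Otherwise, $\|y\|\ge\rho/2$ and the second entry is minimal. The quadratic term plus its derivative in the direction $x^*-y$ is at most $-\frac18(\|y\|-R_0)^2$. The other two terms and their derivatives are bounded by a multiple of $\|y\|$ that does not depend on $\rho$. So the hypothesis holds for large $\rho$. The instance therefore belongs to $\mathcal P(1,R_0)$, with $x_0=0$.

*The oracle.* For $\|y\|\ge2\rho$ the answer does not depend on $\mathsf U$, and the proximal point is $y$.

For other $y$, we take the better of the proximal points of the two entries in (22). The second is independent of $\mathsf U$. The first is
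$$y+\mathsf U\big(\operatorname{prox}_{\alpha g}(\mathsf U^\top y)-\mathsf U^\top y\big),$$
with a fixed measurable selection for $g$. The choice between them depends only on $\alpha$, $y$ and $\mathsf U^\top y$.

Suppose that the $t$-th query $y_t$ satisfies
$$\|y_t\|\ge2\rho\qquad\text{or}\qquad|\langle b_i,y_t\rangle|\le\iota\ \text{ for all }i\notin I_{t-1}.\tag{23}$$
By Lemma 4, its answer is then determined by the query, $\mathsf U^\top y_t$, and the columns indexed by $I_t$.

*Random rotation.* Let $\mathsf U$ be uniformly distributed, and regard the output as query $N+1$. Consider a truncated oracle. In call $t$, it discards the coordinates outside $I_t$ of $\nabla f(\mathsf U^\top y_t)$ and of the proximal displacement, before multiplying by $\mathsf U$. It agrees with the true oracle as long as (23) holds.

Run the method with the truncated oracle. Let $\mathcal V_t$ be the span of $y_1,\dots,y_t$ and the columns indexed by $I_t$. Condition on the method's random seed, on these vectors, and on $\mathsf U^\top y_1,\dots,\mathsf U^\top y_t$. These data determine $y_{t+1}$, and the conditional law of $\mathsf U$ is invariant under rotations that fix $\mathcal V_t$ pointwise. Hence the unit vector $w$ along the component of $y_{t+1}$ orthogonal to $\mathcal V_t$, if that component is nonzero, satisfies
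$$\mathbb E\langle w,b_i\rangle^2\le\frac1{n-\dim\mathcal V_t}.$$

By induction on $t\le N$, for each $i\notin I_t$ the projection of $b_i$ onto $\mathcal V_t+\operatorname{span}(y_{t+1})$ tends to zero in probability as $n\to\infty$. The displayed estimate handles each new query. Each newly released column is orthogonal to $b_i$ and, by induction, asymptotically orthogonal to the previous span, so adjoining it preserves the claim.

For large $n$, all these projections have norm at most $\iota/(2\rho)$ with probability at least $0.9$. On this event (23) holds for all $N+1$ queries, so the true and truncated runs coincide.

The coordinate $x_M$ is not in $I_N$. Thus the output either has norm above $\rho/2$ or has $s_M<\gamma$. By (19), in both cases $F_{\mathsf U}(\hat x)\ge1$. Averaging gives a fixed $\mathsf U$ for which this holds with probability at least $0.9$.

Finally, multiply distances by $R/R_0$ and values by $LR^2/R_0^2$. This preserves the products $\alpha L$ and gives an instance in $\mathcal P(L,R)$ with error at least $LR^2/R_0^2$. The bound (14) completes the proof. ∎

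**Difference with the lower bounds in [3, 14, 15].** For star-convex functions, the bound in [3] is the convex one, of order $LR^2/N^2$. Functions that descend wherever they are queried and rise elsewhere appear in [14], against deterministic methods without function values. Here the method may be randomized and may evaluate the rising parts; it is the proximal mapping that avoids them. Garber [15] rules out acceleration for a weak proximal oracle, whereas the oracle here is exact. The expression $2-2^{1-K}$ also arises, for a different resource, in batched bandits [16].
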